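\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}[2]{H(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Sharp $O(1/k)$ convergence rate for mirror descent and EM\\ over measures with finitely many analytic features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
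We prove that entropic mirror descent over the probability measures on a compact $d$-dimensional domain, started from the uniform measure, converges at rate $O(1/k)$ even when every minimizer is singular. The objective is a linear term plus a smooth, strongly convex function of finitely many moments, all with real-analytic integrands. No non-degeneracy is assumed. For these problems this removes the logarithm from Chizat's bound $O((\log k)/k)$. In fact $k$ times the suboptimality has a limit, which is at most $d$ divided by the step size and is positive unless some minimizer has a density. We also obtain the rate $O(1/k^2)$ for an accelerated variant, and $O(1/k)$ for the nonparametric EM algorithm with positive analytic likelihoods. No finite degree of smoothness can replace analyticity. The proof shows that the iterates follow the regularization path of a modified objective, and controls this path by o-minimal geometry.
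\end{abstract}

\section{Introduction}\label{sec:intro}

Let $d\ge1$. Let $\Theta$ be either a compact connected $d$-dimensional real-analytic submanifold of a Euclidean space, without boundary, or a compact convex semialgebraic subset of $\RR^d$ with non-empty interior. In the first case every point counts as interior. Write $\PP(\Theta)$ for the probability measures on $\Theta$, $\mu^0$ for the uniform one, and $\KL{\cdot}{\cdot}$ for relative entropy. Let $\HH$ be a Hilbert space, let $\Phi:\Theta\to\HH$ and $c:\Theta\to\RR$ be of class $C^2$, and consider
\begin{equation}\label{eq:pb}
\min_{\mu\in\PP(\Theta)} F(\mu),\qquad F(\mu)=R(x(\mu))+\int c\dd\mu,\qquad x(\mu)=\int\Phi\dd\mu .
\end{equation}
We always assume that $R$ is $C^2$ near the closed convex hull of $\Phi(\Theta)$, and that its Hessian is Lipschitz and uniformly positive definite on this hull. We fix a minimizer $\mu^*$, which exists by compactness, and set $x^*=x(\mu^*)$ and $V(\mu)=F(\mu)-F(\mu^*)$.

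The first variation of $F$ is $F'[\mu]=\ip{\nabla R(x(\mu))}{\Phi}+c$. The iterates of \emph{entropic mirror descent} with step size $\eta>0$ are
\begin{equation}\label{eq:md}
\mu^{k+1}\propto e^{-\eta F'[\mu^k]}\,\mu^k .
\end{equation}
With $D_R(x,x')=R(x)-R(x')-\ip{\nabla R(x')}{x-x'}$, we impose the usual step size condition
\begin{equation}\label{eq:step}
\forall \mu,\nu\in\PP(\Theta),\qquad \eta\, D_R(x(\nu),x(\mu))\le \KL{\nu}{\mu},
\end{equation}
which holds for small $\eta$ by Pinsker's inequality. One example is least-squares deconvolution. Another is the Blahut--Arimoto algorithm \cite{Ari72,Bla72} for the capacity of a channel with input set $\Theta$, finitely many outputs and transition probabilities $\Phi_i>0$. There $R(x)=\sum_i x_i\log x_i$, $c=-\sum_i\Phi_i\log\Phi_i$ and $\eta=1$.

We also study the \emph{EM algorithm}. Given functions $\Phi_1,\dots,\Phi_m>0$ and weights $p_i>0$ summing to one, its objective and iterates are
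\begin{equation}\label{eq:em}
F(\mu)=-\sum_{i=1}^m p_i\log x_i(\mu),\qquad \mu^{k+1}=D[\mu^k]\,\mu^k,\qquad D[\mu]=\sum_{i=1}^m \frac{p_i\Phi_i}{x_i(\mu)} .
\end{equation}
It computes the nonparametric maximum likelihood estimator of a mixing distribution \cite{Lin83,CT84}. It is also Blahut's algorithm for the rate--distortion function of a finite source. For both algorithms we measure progress by $V_k=V(\mu^k)$.

\paragraph{State of the art and contributions.}
The classical bound $V_k\le \KL{\mu^*}{\mu^0}/(\eta k)$ for mirror descent (see \cite{AKL22}) is usually empty here, because minimizers tend to be singular. Chizat \cite{Chi22} compared the iterates with mollified minimizers and proved, for smooth convex $R$ and Lipschitz features, that $V_k=O((\log k)/k)$. He also obtained $O((\log k)/k^2)$ with acceleration. His lower bounds match these rates up to the logarithm. For a linear objective, $\mu^k$ is a Gibbs measure, and the exact rate for analytic $c$ follows from the asymptotics of Laplace integrals \cite{Wat09}. For general nonlinear objectives we know of no bound without the logarithm. A related blow-up, for logarithmic barriers in finite dimension, is analyzed in \cite{DMT26}.

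Wang used Chizat's method to prove a rate of $O((\log k)/k)$ for the Sinkhorn algorithm when the dual problem has no solution \cite{Wan26a}, and then removed the logarithm by a local analysis \cite{Wan26b}. A comment in the source file of \cite{Wan26b} raises the possibility of doing the same for the bound of \cite{Chi22}. We show that this is impossible in general, and possible under either of the following assumptions.
\begin{itemize}
\item[(A)] \emph{Analytic case:} $\HH=\RR^m$, and $\Phi$ and $c$ are real-analytic (on a neighborhood of $\Theta$ if $\Theta\subset\RR^d$).
\item[(N)] \emph{Non-degenerate case:} $F'[\mu^*]$ attains its minimum at finitely many points, all of them interior and with positive definite Hessian. Here $\HH$ may be infinite-dimensional.
\end{itemize}
Assumption (A) can be read off the data. It allows non-unique minimizers, noiseless inverse problems, and first variations with arbitrarily degenerate minima.

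\begin{theorem}\label{thm:md}
Under (A) or (N), the iterates of mirror descent satisfy
\[
V_k=\frac{\ell+o(1)}{\eta k}\qquad\text{for some }\ell\in[0,d].
\]
Under (A), $\ell>0$ if and only if no minimizer is absolutely continuous with respect to $\mu^0$, and $\ell\le d/2$ if some minimizer is supported in the interior of $\Theta$. Under (N), $\ell=d/2$.
\end{theorem}

\begin{theorem}\label{thm:em}
Under (A), the EM iterates satisfy $V_k=O(1/k)$. If moreover the minimizer is unique, then $kV_k$ converges to some $\ell\in(0,d]$, and $\ell=d/2$ when (N) also holds.
\end{theorem}

Theorem~\ref{thm:main} below identifies $\ell$ and the asymptotic shape of $\mu^k$. Next, consider the accelerated scheme of Auslender and Teboulle \cite{AT06}: $\bar\mu^0=\mu^0$ and
\begin{equation}\label{eq:acc}
\tilde\mu^k=(1-\gamma_k)\bar\mu^k+\gamma_k\mu^k,\qquad
\mu^{k+1}\propto e^{-\eta F'[\tilde\mu^k]/\gamma_k}\mu^k,\qquad
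\bar\mu^{k+1}=(1-\gamma_k)\bar\mu^k+\gamma_k\mu^{k+1}.
\end{equation}

\begin{theorem}\label{thm:acc}
Assume (A) or (N), and suppose that $\eta D_R(x(\nu),x(\mu))\le\frac12\|\nu-\mu\|_1^2$ for all $\mu,\nu\in\PP(\Theta)$. If $\gamma_k=3/(k+3)$, then $V(\bar\mu^k)=O(1/k^2)$.
\end{theorem}

With the customary choice $\gamma_k=2/(k+2)$ the logarithm does occur, even for linear non-degenerate problems (Remark~\ref{rk:acc}). Finally, smoothness of the data alone does not suffice.

\begin{theorem}\label{thm:log}
Let $\Theta$ be a circle, $F(\mu)=\int c\dd\mu$, and run mirror descent with $\eta=1$. For every $n\ge2$ there is $c\in C^n$ such that $\limsup_k kV_k/\log k>0$. For every sequence $\varepsilon_k\to0$ there is $c\in C^\infty$ such that $V_k\ge\varepsilon_k(\log k)/k$ for infinitely many $k$.
\end{theorem}

We take two ideas from \cite{Wan26b}. One is to split the suboptimality into an off-support term and a locally quadratic term. The other is to enter the local regime by means of the bound with a logarithm. The error bound at the heart of that paper controls the relative entropy from the optimum to the iterate, which is infinite in our setting. We compare $\mu^k$ with a moving target instead: the entropic regularization path of an objective whose quadratic term has been \emph{doubled}. Comparing a descent method with a regularization path is a known technique \cite{JDST20}, and so is applying o-minimality to central paths \cite{GP02}. What is new here is a comparison with error $o(1)$ in relative entropy, together with a tameness result for partition functions.

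Section~\ref{sec:prelim} puts mirror descent and EM into a common form and collects background. Section~\ref{sec:main} proves Theorems~\ref{thm:md}--\ref{thm:acc}, and Section~\ref{sec:ccl} lists what remains open. Theorem~\ref{thm:log} is proved in Appendix~\ref{sec:apx}.

\section{Preliminaries}\label{sec:prelim}

Replacing $F$ by $\eta F$, we take $\eta=1$ from now on. The letter $C$ denotes positive constants that depend on the problem instance, but not on iteration indices or on the variables $t$ and $\nu$. We write $u\asymp v$ if $u/C\le v\le Cu$, and ``$\mathrm{const}$'' for a term that does not depend on $\theta\in\Theta$.

\subsection{A common form for the two algorithms}

Given $\psi:\Theta\to[0,\infty)$ and $\varphi:\Theta\to\HH$, define
\[
a(\nu)=\int\psi\dd\nu,\qquad y(\nu)=\int\varphi\dd\nu,\qquad \EE(\nu)=a(\nu)+\tfrac12|y(\nu)|^2 .
\]
Set $a_k=a(\mu^k)$, $y_k=y(\mu^k)$ and $L_k=\log(\mathrm d\mu^{k+1}/\mathrm d\mu^k)$. The next lemma says that both algorithms are perturbations of mirror descent on $\EE$.

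\begin{lemma}\label{lm:form}
For mirror descent and for EM, there are $C^2$ functions $\psi\ge0$ and $\varphi$, analytic under (A), such that the following hold for all $k$ and all $\nu\in\PP(\Theta)$.
\begin{enumerate}
\item[(i)] $V(\nu)\asymp\EE(\nu)$. Moreover $|V(\nu)-\EE(\nu)|$ is at most $C\EE(\nu)^{3/2}$ for mirror descent, and at most $C\EE(\nu)^{3/2}+C\int\psi^2\dd\nu$ for EM.
\item[(ii)] $V_{k+1}\le V_k$ and $|y_{k+1}-y_k|^2\le C(V_k-V_{k+1})$.
\item[(iii)] $\int L_k\dd\nu\ge\frac12V_{k+1}-C\EE(\nu)$.
\item[(iv)] $L_k=-\psi-\ip{y_k}{\varphi}+q_k+\mathrm{const}$. For mirror descent, $q_k=\ip{v_k}{\varphi}$ with $|v_k|\le CV_k$. For EM, $q_k=P_k+r_k$, where $P_k$ is a polynomial of degree at most $2$ in $\varphi$ with coefficients $O(V_k)$, and $\|r_k\|_{C^1}\le CV_k^{3/2}$. For EM we also have $L_k\le-\psi+C\sqrt{V_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Mirror descent.} Let $\psi=F'[\mu^*]-\min F'[\mu^*]$ and $\varphi=\nabla^2R(x^*)^{1/2}(\Phi-x^*)$. First-order optimality gives $a(\mu^*)=0$, so $V(\nu)=a(\nu)+D_R(x(\nu),x^*)$. Then (i) follows from the assumptions on $\nabla^2R$. Next,
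\begin{equation}\label{eq:grad}
F'[\nu]=\psi+\ip{g(\nu)}{\varphi}+\mathrm{const},\qquad g(\nu)=\nabla^2R(x^*)^{-1/2}\big(\nabla R(x(\nu))-\nabla R(x^*)\big),
\end{equation}
and $g(\nu)=y(\nu)+O(|y(\nu)|^2)$, which gives (iv). By \eqref{eq:step} and the convexity of $F$,
\[
\int L_k\dd\nu=\KL{\mu^{k+1}}{\mu^k}+\int F'[\mu^k]\dd(\mu^{k+1}-\nu)\ \ge\ V_{k+1}-V(\nu).
\]
This gives (iii). For $\nu=\mu^k$ it reads $V_k-V_{k+1}\ge\KL{\mu^k}{\mu^{k+1}}$, and (ii) follows by Pinsker's inequality.

\underline{EM.} Optimality gives $D^*:=D[\mu^*]\le1$. Let
\[
\psi=-\log D^*,\qquad f_i=\frac{\Phi_i}{x_i^*D^*},\qquad \varphi_i=\sqrt{p_i}\,(f_i-1),\qquad \delta_i(\nu)=\frac{x_i(\nu)}{x_i^*}-1 .
\]
Then $\sum_ip_if_i=1$, and the numbers $1+\delta_i$ stay in a compact subset of $(0,\infty)$. Since $\sum_ip_i\delta_i=-\int(1-D^*)\dd\nu$ and $\int f_iD^*\dd\nu=1+\delta_i$, we have
\[
V(\nu)=\int(1-e^{-\psi})\dd\nu+\sum_ip_i\big(\delta_i-\log(1+\delta_i)\big),\qquad y_i(\nu)=\sqrt{p_i}\,\delta_i+O(a(\nu)).
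\]
These two formulas give (i). By Jensen's inequality,
\[
V_k-V_{k+1}=\sum_ip_i\log\int\frac{\Phi_i}{x_i(\mu^k)}D[\mu^k]\dd\mu^k\ \ge\ \int D[\mu^k]\log D[\mu^k]\dd\mu^k=\KL{\mu^{k+1}}{\mu^k},
\]
which gives (ii). Now take $\delta=\delta(\mu^k)$, so that $|\delta|^2\le CV_k$. Then
\begin{equation}\label{eq:emL}
L_k+\psi=\log\sum_i\frac{p_if_i}{1+\delta_i}
=-\sum_ip_if_i\delta_i+\sum_ip_if_i\delta_i^2-\frac12\Big(\sum_ip_if_i\delta_i\Big)^2+O(|\delta|^3),
\end{equation}
with the remainder measured in $C^1(\Theta)$. As $p_if_i=p_i+\sqrt{p_i}\varphi_i$, the first term on the right equals $-\ip{y_k}{\varphi}$ up to an affine function of $\varphi$ with coefficients $O(a_k)$. This proves (iv). Finally, Jensen's inequality in \eqref{eq:emL} gives $L_k\ge-\psi+V_k-\sum_i\sqrt{p_i}\varphi_i\log(1+\delta_i)$. Hence $\int L_k\dd\nu\ge V_k-a(\nu)-C|y(\nu)|\sqrt{V_k}$, which implies (iii).
\end{proof}

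By (i), the minimizers of $F$ are exactly the measures with $a=0$ and $y=0$.

\subsection{The regularization path}

Let $W(\nu)=a(\nu)+|y(\nu)|^2$. For $t>0$ and a continuous function $P$ on $\Theta$, define
\begin{equation}\label{eq:G}
G(t,P)=\min_{\nu\in\PP(\Theta)}\Big\{tW(\nu)+\KL{\nu}{\mu^0}-\int P\dd\nu\Big\},
\end{equation}
and call $\nu^{t,P}$ the minimizer. We omit $P$ when $P=0$. The reason for doubling the quadratic term is that the algorithm accumulates past gradients: if $y_s$ behaves like $\zeta/\sqrt s$, then $\sum_{s<k}y_s$ behaves like $2ky_k$.

\begin{lemma}\label{lm:dual}
Let $\Xi(t,P,z)=|z|^2+\log\int e^{P-t\psi-2\sqrt t\ip{z}{\varphi}}\dd\mu^0$. Then $G(t,P)=-\min_{z\in\HH}\Xi(t,P,z)$. Problem \eqref{eq:G} has a unique minimizer $\nu=\nu^{t,P}$, the minimizer of $\Xi$ is $z=\sqrt t\,y(\nu)$, and
\begin{equation}\label{eq:gibbs}
\nu\propto e^{P-t\psi-2t\ip{y(\nu)}{\varphi}}\mu^0 .
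\end{equation}
Moreover, for all $t'>0$,
\begin{equation}\label{eq:concave}
G(t',P)-G(t,P)\le(t'-t)\,W(\nu^{t,P}).
\end{equation}
\end{lemma}

\begin{proof}
The function $\Xi$ is smooth and strongly convex in $z$. Let $z$ be its minimizer and $\nu\propto e^{P-t\psi-2\sqrt t\ip z\varphi}\mu^0$. The first-order condition is $z=\sqrt t\,y(\nu)$. At any $\nu'$, the objective of \eqref{eq:G} equals $-\Xi(t,P,z)+\KL{\nu'}{\nu}+|\sqrt t\,y(\nu')-z|^2$, so $\nu$ is its unique minimizer. For \eqref{eq:concave}, use $\nu^{t,P}$ as a competitor at time $t'$.
\end{proof}

We now record the bound with a logarithm. The argument for its first two assertions is that of \cite{Chi22}.

\begin{lemma}\label{lm:apriori}
Assume (A) or (N). Then $0\le G(t)\le d\log t+C$ for $t\ge1$, and $d$ can be replaced by $d/2$ if some minimizer is supported in the interior. For both algorithms and $k\ge2$,
\[
kV_k\le\sum_{s=0}^kV_s\le C\log k,\qquad\text{and}\qquad V_k=\EE(\mu^k)+o(1/k).
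\]
\end{lemma}

\begin{proof}
The support of any minimizer carries a finitely supported minimizer. This is clear under (N), and follows from Carath\'eodory's theorem under (A). Spread each of its atoms uniformly over the points of $\Theta$ within distance $r\le1$. The resulting $\nu$ has $\KL{\nu}{\mu^0}\le d\log(1/r)+C$, $|y(\nu)|\le Cr$ and $a(\nu)\le Cr$. If the atoms are interior, they are critical points of $\psi$, so $a(\nu)\le Cr^2$. Taking $r=1/t$, respectively $r=1/\sqrt t$, bounds $G$.

Summing Lemma~\ref{lm:form}(iii) with $\nu=\nu^k$ gives $\frac12\sum_{s=1}^kV_s\le\KL{\nu^k}{\mu^0}+Ck\EE(\nu^k)\le CG(k)$. The last assertion follows from Lemma~\ref{lm:form}(i), once we check for EM that $\int\psi^2\dd\mu^k=o(1/k)$. By Lemma~\ref{lm:form}(iv), the density of $\mu^k$ is at most $\exp(-k\psi+C\sqrt{k\log k})$. Splitting according to whether $\psi\le k^{-1/4}$, we get
\[
\int\psi^2\dd\mu^k\le k^{-1/4}a_k+C\exp\big(-k^{3/4}+C\sqrt{k\log k}\big)=o(1/k).\qedhere
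\]
\end{proof}

\subsection{Subanalytic and definable functions}

We call a set or function \emph{subanalytic} if it is globally subanalytic, that is, definable in the structure $\RR_{\mathrm{an}}$. This class contains the semialgebraic functions, the analytic functions on $\Theta$, and the logarithm restricted to a compact subinterval of $(0,\infty)$. We call a set or function \emph{definable} if it is definable in the larger structure $\RR_{\mathrm{an},\exp}$, which also contains the unrestricted $\exp$ and $\log$. Both classes are closed under first-order definitions, hence under composition, differentiation and partial infima. We use three published results.
\begin{itemize}
\item[(T1)] Both structures are o-minimal (see \cite{DM96}). In a definable family of subsets of $\RR$, each set is a union of a bounded number of points and intervals. In a definable family of functions of one variable, each function is $C^1$ and either constant or strictly monotone on each of a bounded number of open intervals, which cover its domain up to finitely many points. A definable family of non-empty sets has a definable selection. A subanalytic function $\omega$ with $\omega(0^+)=0$ satisfies $\omega(\varepsilon)=O(\varepsilon^\kappa)$ as $\varepsilon\to0$, for some $\kappa>0$.
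\item[(T2)] \emph{Preparation theorem} \cite{LR97,DS02}. If $b:\RR^n\times\RR\to\RR$ is subanalytic, then $\RR^{n+1}$ splits into finitely many subanalytic pieces, on each of which $b(u,h)=b_0(u)\,|h-\vartheta(u)|^r\,U(u,h)$ for some functions $b_0,\vartheta,U$ with $\frac12\le U\le2$ and some $r\in\mathbb Q$.
\item[(T3)] \emph{Volumes} \cite{CLR00}. Consider a subanalytic family of sets of dimension at most $d$ and of finite $d$-dimensional volume. The volume is a polynomial in $b_1,\dots,b_N,\log b_1,\dots,\log b_N$, for some positive subanalytic functions $b_i$ of the parameter.
\end{itemize}

\begin{definition}
A function is \emph{almost definable} if it is a uniform limit of definable functions.
\end{definition}

This property is preserved by sums, by definable substitutions in the argument, and by partial infima when these are finite.

\begin{lemma}\label{lm:hardy}
Let $g$ be an almost definable real function on a half-line $[t_0,\infty)$. If $g$ is bounded, it has a limit at infinity. If $g(t)=O(\log t)$, then $\lambda=\lim g(t)/\log t$ exists, and $g(\rho t)-g(t)\to\lambda\log\rho$ for every $\rho>0$.
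\end{lemma}

\begin{proof}
Suppose that $g$ is definable. By (T1), both $g(t)$ and $tg'(t)$ have limits in $[-\infty,\infty]$. If $g=O(\log t)$, the limit $\lambda$ of $tg'(t)$ must be finite, and the claims follow by integration. All the claims pass to uniform limits, since functions at bounded distance have the same $\lambda$.
\end{proof}

\section{Main result}\label{sec:main}

Theorem~\ref{thm:md} and the second half of Theorem~\ref{thm:em} will follow from the next statement. Write $J(\mu,\nu)=\KL\mu\nu+\KL\nu\mu$.

\begin{theorem}\label{thm:main}
Consider mirror descent under (A) or (N), or EM under (A) with a unique minimizer. Then the limits $\lambda=\lim_{t\to\infty} G(t)/\log t$ and $\zeta=\lim_{t\to\infty}\sqrt t\,y(\nu^t)$ exist, and
\[
kV_k\to\ell:=\lambda-\tfrac12|\zeta|^2\in[\lambda/2,\lambda],\qquad J(\mu^k,\nu^k)\to0 .
\]
\end{theorem}

Section~\ref{sec:path} studies the path, with no reference to the iterates. Section~\ref{sec:local} transfers the results to the iterates. Section~\ref{sec:acc} treats acceleration.

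\subsection{Structure of the regularization path}\label{sec:path}

Fact (T3) does not apply to partition functions, since their integrands contain an unrestricted exponential. The following substitute is enough for us.

\begin{proposition}\label{prop:tame}
If $f:\Theta\to\RR^n$ is analytic, then $A(u)=\log\int e^{-\ip uf}\dd\mu^0$ is almost definable on $\RR^n$.
\end{proposition}

\begin{proof}
Let $v(u,h)=\mu^0(\ip uf\le h)$. By (T3), $v=\Pi(b,\log b)$ for a polynomial $\Pi$ and positive subanalytic functions $b=(b_1,\dots,b_N)$ of $(u,h)$. In particular $v$ is definable.

\underline{Step 1:} Call a function $\beta(u,h)$ \emph{moderate} if there is $K>1$ with the following property. For every $u$, every bounded interval $I$ contains an interval $I'$ of length at least $|I|/K$ such that $\sup_{I'}|\beta(u,\cdot)|\le K\inf_{I'}|\beta(u,\cdot)|$. We show that $v$ is moderate.

Every subanalytic function is moderate. Indeed, by (T1), a subinterval making up a fixed fraction of $I$ lies in a single piece of (T2). One of its two outer quarters is at a distance from $\vartheta(u)$ at least equal to its own length. On that quarter, $|h-\vartheta(u)|$ varies by a factor of at most $2$.

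Apply this to $b_1,\dots,b_N$ in turn. We obtain a constant $K$, independent of $u$ and $I$, and a subinterval $I'$ of length at least $|I|/K$ on which $b_i(u,h)/\sigma_i\in[1/K,K]$ for some numbers $\sigma_i>0$. Let $\mathrm{Log}$ equal $\log$ on $[1/K,K]$ and $0$ elsewhere, and set
\[
\tilde v\big((u,\sigma,\tau),h\big)=\Pi\Big(b(u,h),\ \big(\tau_i+\mathrm{Log}(b_i(u,h)/\sigma_i)\big)_i\Big)
\]
for $\sigma\in(0,\infty)^N$ and $\tau\in\RR^N$, with $\tilde v=0$ for other $\sigma$. Here $\sigma$ and $\tau$ are independent parameters, so $\tilde v$ is subanalytic, hence moderate. For $\tau_i=\log\sigma_i$ it agrees with $v(u,\cdot)$ on $I'$. Therefore $v$ is moderate, say with constant $K'$.

\underline{Step 2:} Let $g_u(h)=e^{-h}v(u,h)$ and $S(u)=\sup_hg_u(h)$. By Fubini's theorem, $e^{A(u)}=\int_\RR g_u$. As $v$ is non-decreasing in $h$, we have $\int_h^\infty g_u\ge g_u(h)$, so $0<S(u)\le e^{A(u)}$. For $0<s\le1$, let $m_u(s)$ be the Lebesgue measure of $\{g_u>sS(u)\}$. We claim that
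\begin{equation}\label{eq:level}
m_u(s)\le C\big(1+\log(1/s)\big)\qquad\text{uniformly in }u .
\end{equation}
By (T1), the line splits into a bounded number of points and open intervals $I$, on each of which $e^{-h/2}v(u,h)$ is strictly increasing or non-increasing. In the first case $v$ is positive on $I$ and grows at least like $e^{h/2}$, so Step~1 forces $|I|\le2K'\log K'$. In the second case $g_u(h')\le e^{-(h'-h)/2}S(u)$ for all $h<h'$ in $I$, so $I\cap\{g_u>sS(u)\}$ has diameter at most $2\log(1/s)$. This proves \eqref{eq:level}.

The function $m_u(s)$ is definable in $(u,s)$, being the total length of a bounded number of intervals with definable endpoints. It is non-increasing in $s$, and $\int_0^1m_u=e^{A(u)}/S(u)\ge1$. So the Riemann sum $\Sigma_j(u)=\frac1j\sum_{i=1}^jm_u(i/j)$ differs from this integral by at most $\int_0^{1/j}m_u$. By \eqref{eq:level}, this error tends to $0$ uniformly in $u$. Hence the definable functions $\log(S\Sigma_j)$ converge uniformly to $A$.
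\end{proof}

\begin{proposition}\label{prop:path}
Under (A) or (N), the limits $\lambda$ and $\zeta$ of Theorem~\ref{thm:main} exist, and $tW(\nu^t)\to\lambda$. Consequently
\[
t\,a(\nu^t)\to\lambda-|\zeta|^2\ge0,\qquad t\,\EE(\nu^t)\to\lambda-\tfrac12|\zeta|^2 .
\]
Under (N), $\lambda=d/2$ and $\zeta=0$.
\end{proposition}

\begin{proof}
Let $z_t=\sqrt t\,y(\nu^t)$. Suppose that we have shown
\begin{equation}\label{eq:incr}
\forall\rho>0,\qquad G(\rho t)-G(t)\to\lambda\log\rho .
\end{equation}
By \eqref{eq:concave}, $(\rho-1)\,tW(\nu^t)\ge\lambda\log\rho+o(1)$. Letting $\rho\to1$ from either side gives $tW(\nu^t)\to\lambda$, and in particular $z_t$ is bounded. It remains to prove \eqref{eq:incr} and the convergence of $z_t$.

\underline{Case (A).} By Proposition~\ref{prop:tame} and Lemma~\ref{lm:dual}, $\Xi$ and $G$ are almost definable. Lemmas~\ref{lm:apriori} and~\ref{lm:hardy} give the existence of $\lambda$ and \eqref{eq:incr}. Let $\Xi_\varepsilon$ be definable and within $\varepsilon$ of $\Xi$, and select definably an $\varepsilon$-minimizer $z_t^\varepsilon$ of $\Xi_\varepsilon(t,\cdot)$. Strong convexity gives $\Xi(t,z)\ge\Xi(t,z_t)+|z-z_t|^2$, so $|z_t^\varepsilon-z_t|^2\le3\varepsilon$. Thus $z_t$ is almost definable and bounded, and it converges by Lemma~\ref{lm:hardy}.

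\underline{Case (N).} Let $\theta_1,\dots,\theta_N$ be the zeros of $\psi$. Since $y(\mu^*)=0$, the origin is a convex combination of the $\varphi(\theta_j)$. So $\max_je^{-\ip w{\varphi(\theta_j)}}\ge1$ for every $w\in\HH$. In a chart near $\theta_j$, substitute $\theta=\theta_j+\xi/\sqrt t$. For $|z|\le1$, the function $\exp(-t\psi-2\sqrt t\ip z{\varphi-\varphi(\theta_j)})$ is at most $e^{-|\xi|^2/C+C|\xi|}$. It converges, uniformly in $z$, to
\[
\exp\big(-\tfrac12\xi^\top\nabla^2\psi(\theta_j)\xi-2\ip z{\mathrm D\varphi(\theta_j)\xi}\big).
\]
Let $\kappa_j(z)$ be the integral of this limit, multiplied by the density of $\mu^0$ at $\theta_j$. It is continuous, convex and even in $z$, so $\kappa_j(z)\ge\kappa_j(0)>0$. The region away from the $\theta_j$ contributes $O(e^{-t/C})$ to the integral in $\Xi$. Hence, uniformly for $|z|\le1$,
\[
\Xi(t,z)+\tfrac d2\log t=|z|^2+\log\sum_j\kappa_j(z)\,e^{-2\sqrt t\ip z{\varphi(\theta_j)}}+o(1).
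\]
Let $\sigma=\inf_w\log\sum_j\kappa_j(0)e^{-\ip w{\varphi(\theta_j)}}$, which is finite. The right-hand side above is at least $|z|^2+\sigma+o(1)$. Its limit along $z=w/(2\sqrt t)$ is arbitrarily close to $\sigma$ for suitable $w$. So the minimizer of $\Xi(t,\cdot)$ on the unit ball tends to $0$, and by convexity it is eventually the global minimizer $z_t$. This also gives $G(t)=\frac d2\log t-\sigma+o(1)$, hence \eqref{eq:incr}.
\end{proof}

\begin{lemma}\label{lm:pos}
Under (A), $\lambda>0$ if and only if no minimizer of $F$ is absolutely continuous.
\end{lemma}

\begin{proof}
Suppose first that one of the functions $\psi$ or $\ip w\varphi$, $w\in\RR^m$, is non-negative and not identically zero, and call it $\chi$. Since $\chi$ is analytic, $\mu^0(\chi\le\varepsilon)\le C\varepsilon^\kappa$ for some $\kappa>0$ (see \cite{Wat09}). Every minimizer is carried by the null set $\{\chi=0\}$. Moreover $\int\chi\dd\nu^t\le Ct^{-1/2}$, so $\nu^t$ gives mass at least $\frac12$ to a set of $\mu^0$-measure at most $Ct^{-\kappa/2}$. By the data processing inequality, $G(t)\ge\KL{\nu^t}{\mu^0}\ge\frac\kappa4\log t-C$. So $\lambda>0$.

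Otherwise $\psi=0$, and $\ip w\varphi$ takes a negative value for every non-zero $w$ in the span of $\varphi(\Theta)$. The convex function $w\mapsto\log\int e^{-\ip w\varphi}\dd\mu^0$ then tends to $+\infty$ along every ray of this span, so it attains its minimum there. The corresponding Gibbs measure has $y=0$, so it is a minimizer of $F$ with a bounded density. Then $G$ is bounded and $\lambda=0$.
\end{proof}

When the minimizer is not unique, the second-order terms of EM add up to a tilt of size $O(\log k)$ that we cannot neglect. The next lemma handles such tilts.

\begin{lemma}\label{lm:tilt}
Assume (A). Let $\mathcal Q$ be a finite-dimensional space of analytic functions on $\Theta$, and let $B>0$. There is $C$ such that $tW(\nu^{t,P})\le C$ for all $t\ge2$ and all $P\in\mathcal Q$ with $\|P\|_\infty\le B\log t$.
\end{lemma}

\begin{proof}
As $W$ is bounded, we may take $t$ large. By \eqref{eq:concave}, it suffices to bound the supremum $\Delta(t)$ of $G(t,P)-G(t/2,P)$ over the admissible $P$. By Proposition~\ref{prop:tame}, $G$ is within $1$ of a definable function of $(t,P)$. By definable selection, there is an admissible definable curve $P(t)$ with $G(t,P(t))-G(t/2,P(t))\ge\Delta(t)-5$.

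The function $G$ is $1$-Lipschitz in $P$ for the supremum norm. So $g(t)=G(t,P(t))$ and the coordinates of $P(t)$ are all almost definable and $O(\log t)$. By Lemma~\ref{lm:hardy},
\[
\Delta(t)-5\le g(t)-g(t/2)+\|P(t)-P(t/2)\|_\infty=O(1).\qedhere
\]
\end{proof}

\subsection{Local convergence analysis}\label{sec:local}

Let $w_k=\sum_{s<k}y_s$ and $Q_k=\sum_{s<k}q_s$. By Lemma~\ref{lm:form}(iv), $\mu^k\propto e^{Q_k-k\psi-\ip{w_k}\varphi}\mu^0$. Since $J(\mu,\nu)=\int\log(\mathrm d\mu/\mathrm d\nu)\dd(\mu-\nu)$, comparing with \eqref{eq:gibbs} gives, for $\nu=\nu^{t,P}$,
\begin{equation}\label{eq:key}
0\le J(\mu^k,\nu)=(t-k)\big(a_k-a(\nu)\big)-\big\langle w_k-2t\,y(\nu),\,y_k-y(\nu)\big\rangle+\int(Q_k-P)\dd(\mu^k-\nu).
\end{equation}
We first use this identity to remove the logarithm.

\begin{proposition}\label{prop:bound}
For mirror descent under (A) or (N), and for EM under (A), $V_k=O(1/k)$.
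\end{proposition}

\begin{proof}
For each $k\ge1$ we choose a tilt $P$ such that $\hat\nu^k=\nu^{k,P}$ satisfies $W(\hat\nu^k)\le C/k$ and the integral in \eqref{eq:key} is at most $C$.
\begin{itemize}
\item For mirror descent take $P=0$, and use Proposition~\ref{prop:path}. By Lemmas~\ref{lm:form}(iv) and~\ref{lm:apriori}, the integral is at most $C\log(k+1)\,(|y_k|+|y(\nu^k)|)$, which tends to $0$.
\item For EM take $P=\sum_{s<k}P_s$. This is a polynomial of degree at most $2$ in $\varphi$ with coefficients $O(\log k)$, so Lemma~\ref{lm:tilt} applies. The integral is at most $C\sum_sV_s^{3/2}$, which is finite by Lemma~\ref{lm:apriori}.
\end{itemize}
With $\hat y_k=y(\hat\nu^k)$, we thus have $|\hat y_k|\le C/\sqrt k$ and
\begin{equation}\label{eq:key2}
0\le J(\mu^k,\hat\nu^k)\le C-\ip{w_k-2k\hat y_k}{y_k-\hat y_k}.
\end{equation}

Fix $n$ and let $M=1+\max_{k\le n}kV_k$. For $1\le k\le n$ we have $|y_k|\le C\sqrt{M/k}$, and hence $|w_k|\le C\sqrt{Mk}$. Expanding the inner product in \eqref{eq:key2} gives $\ip{w_k}{y_k}\le C\sqrt M$. Therefore
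\[
|w_{k+1}|^2-|w_k|^2=2\ip{w_k}{y_k}+|y_k|^2\le C\sqrt M ,
\]
which improves the bound on $w_k$ to $|w_k|\le CM^{1/4}\sqrt k$. Substituting this back into \eqref{eq:key2} gives $\KL{\hat\nu^k}{\mu^k}\le CM^{3/4}$.

Now let $2\le j\le n$ and $k=\lfloor j/2\rfloor$. Sum Lemma~\ref{lm:form}(iii) over the steps from $k$ to $j$, with $\nu=\hat\nu^k$. As $V_s$ is non-increasing,
\[
\tfrac12(j-k)V_j\le\KL{\hat\nu^k}{\mu^k}-\KL{\hat\nu^k}{\mu^j}+C(j-k)\EE(\hat\nu^k)\le CM^{3/4}.
\]
So $M\le CM^{3/4}$ with $C$ independent of $n$, and $M$ is bounded.
\end{proof}

To find the exact constant, we need the contribution of the $q_s$ to vanish. For $\varepsilon>0$, let $[q]_\varepsilon$ be the supremum of $\int q\dd(\nu-\nu')$ over all $\nu,\nu'$ with $\EE(\nu),\EE(\nu')\le\varepsilon$.

\begin{lemma}\label{lm:err}
In the setting of Theorem~\ref{thm:main}, $\sum_{s<n}[q_s]_{n^{-1/2}}\to0$ as $n\to\infty$.
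\end{lemma}

\begin{proof}
By Lemma~\ref{lm:apriori}, it suffices to show that $[q_s]_\varepsilon\le CV_s\varepsilon^\kappa$ for some $\kappa>0$. For mirror descent this holds with $\kappa=1/2$, by Lemma~\ref{lm:form}(iv).

For EM, $q_s$ is $CV_s$-Lipschitz, and the unique minimizer $\mu^*$ is finitely supported. Let $\omega(\varepsilon)$ be the supremum of the $1$-Wasserstein distance to $\mu^*$ over the probability measures with at most $m+3$ atoms and $\EE\le\varepsilon$. This function is subanalytic, and $\omega(0^+)=0$ by compactness and uniqueness. So $\omega(\varepsilon)\le C\varepsilon^\kappa$ by (T1). By Carath\'eodory's theorem, any $\nu$ can be replaced by a measure with at most $m+3$ atoms without changing the integrals of $\psi$, $\varphi$ and $q_s$. Hence $[q_s]_\varepsilon\le CV_s\,\omega(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:path} gives the existence of $\lambda$ and $\zeta$, and the range of $\ell$. By Proposition~\ref{prop:bound}, the sequences $ka_k$, $\sqrt k\,y_k$ and $w_k/\sqrt k$ are bounded. We use \eqref{eq:key} with $P=0$ and $t=\rho k$, for a fixed $\rho\ge1$. Its last term is then $o(1)$, by Lemma~\ref{lm:err}.

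\underline{Step 1: the iterates follow the path.} Let $\xi_k=w_k-2\sqrt k\,\zeta$. For $\rho=1$, identity \eqref{eq:key} reads
\[
J(\mu^k,\nu^k)=-\ip{\xi_k}{y_k-\zeta/\sqrt k}+o(1).
\]
On the other hand $\xi_{k+1}-\xi_k=y_k-\zeta/\sqrt k+O(k^{-3/2})$. Hence
\[
|\xi_{k+1}|^2-|\xi_k|^2=-2J(\mu^k,\nu^k)+o(1)\le o(1).
\]
So $\xi_k=o(\sqrt k)$, and the first display gives $J(\mu^k,\nu^k)\to0$.

\underline{Step 2: lower bound.} For $\rho>1$, Step~1 gives $w_k-2t\,y(\nu^t)=2\sqrt k(1-\sqrt\rho)\zeta+o(\sqrt k)$. Dividing \eqref{eq:key} by $\rho-1$, we get
\[
0\le ka_k-\frac{\lambda-|\zeta|^2}{\rho}+\frac{2}{1+\sqrt\rho}\Big\langle\zeta,\sqrt k\,y_k-\frac{\zeta}{\sqrt\rho}\Big\rangle+o(1).
\]
Letting $k\to\infty$ and then $\rho\downarrow1$ shows that $\liminf_k\big(ka_k+\ip\zeta{\sqrt k\,y_k}\big)\ge\lambda$. Since $\frac k2|y_k|^2\ge\ip\zeta{\sqrt k\,y_k}-\frac12|\zeta|^2$, it follows that $\liminf_kk\EE(\mu^k)\ge\ell$. By Lemma~\ref{lm:apriori}, $\liminf_kkV_k\ge\ell$.

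\underline{Step 3: upper bound.} Fix $\rho>1$, let $n$ be large, and set $k=\lfloor n/\rho\rfloor$ and $\nu=\nu^k$. For $k\le s<n$ we have $\int L_s\dd\mu^{s+1}=\KL{\mu^{s+1}}{\mu^s}\ge0$. So by Lemma~\ref{lm:form}(iv),
\begin{align*}
\int L_s\dd\nu\ge\int L_s\dd(\nu-\mu^{s+1})
&\ge a_{s+1}-a(\nu)+\ip{y_s}{y_{s+1}-y(\nu)}-[q_s]_{n^{-1/2}}\\
&\ge\EE(\mu^{s+1})-\EE(\nu)-\tfrac12|y_{s+1}-y_s|^2-[q_s]_{n^{-1/2}} .
\end{align*}
Sum over $s$. The left-hand sides add up to at most $\KL{\nu^k}{\mu^k}$, which is $o(1)$ by Step~1. The last two terms contribute $o(1)$, by Lemmas~\ref{lm:form}(ii) and~\ref{lm:err}. Finally $\EE(\mu^{s+1})\ge V_n-o(1/n)$ uniformly in $s$, by Lemma~\ref{lm:apriori}. Thus $(n-k)(V_n-\EE(\nu^k))\le o(1)$, and $\limsup_nnV_n\le\rho\ell$. Let $\rho\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:md} and~\ref{thm:em}]
The $O(1/k)$ bound for EM is Proposition~\ref{prop:bound}. The limit $\ell\in[\lambda/2,\lambda]$ exists by Theorem~\ref{thm:main}. Lemma~\ref{lm:apriori} gives the upper bounds on $\ell$, Lemma~\ref{lm:pos} gives the criterion for $\ell>0$, and Proposition~\ref{prop:path} gives its value under (N). For EM, a unique minimizer is finitely supported, so $\ell>0$.
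\end{proof}

\subsection{Accelerated convergence guarantee}\label{sec:acc}

Choosing $3$ instead of $2$ in $\gamma_k$ creates an extra dissipation term, as in \cite{CD15,AP16}. We show that this dissipation balances the growth of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
We keep the functions $\psi$ and $\varphi$ of mirror descent, and $\mu^k$ now denotes the sequence in \eqref{eq:acc}. Let $\alpha_k=1/\gamma_k=(k+3)/3$, with $\alpha_{-1}=2/3$. Let $g_k=g(\tilde\mu^k)$ as in \eqref{eq:grad}, $\bar V_k=V(\bar\mu^k)$ and $\bar y_k=y(\bar\mu^k)$. For a normalizing constant $Z_k$,
\[
\log\frac{\mathrm d\mu^k}{\mathrm d\mu^0}=Z_k-t_k\psi-\ip{w_k}\varphi,\qquad t_k=\sum_{s<k}\alpha_s,\qquad w_k=\sum_{s<k}\alpha_sg_s .
\]
Since $\KL\nu{\mu^k}\ge0$, every $\nu$ satisfies
\begin{equation}\label{eq:Z}
Z_k\le\KL\nu{\mu^0}+t_ka(\nu)+\ip{w_k}{y(\nu)},\qquad\text{with equality for }\nu=\mu^k.
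\end{equation}

\underline{Step 1: dissipation.} Let $F_k$ be the affine approximation of $F$ at $\tilde\mu^k$. Since $\bar\mu^{k+1}-\tilde\mu^k=\gamma_k(\mu^{k+1}-\mu^k)$, the step size condition and Pinsker's inequality give
\[
F(\bar\mu^{k+1})\le(1-\gamma_k)F_k(\bar\mu^k)+\gamma_kF_k(\mu^{k+1})+\gamma_k^2\KL{\mu^{k+1}}{\mu^k}.
\]
Since $a(\mu^*)=0$ and $y(\mu^*)=0$, we also have
\[
Z_{k+1}-Z_k=\int L_k\dd\mu^*=\KL{\mu^{k+1}}{\mu^k}+\alpha_k\big(F_k(\mu^{k+1})-F_k(\mu^*)\big).
\]
Moreover $F_k\le F$, and $F_k(\mu^*)\le F(\mu^*)-|g_k|^2/C$ by strong convexity of $R$. Combining these facts,
\[
\alpha_k^2\bar V_{k+1}\le(\alpha_k^2-\alpha_k)\bar V_k-\alpha_k|g_k|^2/C+Z_{k+1}-Z_k .
\]
Set $S_k=Z_k-\alpha_{k-1}^2\bar V_k$ and $e_k=\bar V_k+|g_k|^2$. As $\alpha_{k-1}^2-(\alpha_k^2-\alpha_k)\ge\alpha_k/3$, we obtain $S_{k+1}-S_k\ge(k+1)e_k/C$.

Let $\Lambda_k=G(k^2)-S_k$ for $k\ge1$. By Proposition~\ref{prop:path} and \eqref{eq:concave}, $G(n^2)-G(k^2)\le C\log(n/k)$ for $1\le k\le n$. Hence
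\[
\frac1C\sum_{s=k}^{n-1}(s+1)e_s\le\Lambda_k-\Lambda_n+C\log(n/k).
\]
Sum this over $1\le k\le n$, and use $\sum_{k\le n}\log(n/k)\le n$. With $\Gamma_n=1+\max_{k\le n}\Lambda_k-\Lambda_n$, we get
\begin{equation}\label{eq:diss}
\sum_{s<n}(s+1)^2e_s\le Cn\Gamma_n,\qquad\text{and so}\qquad|w_k|\le Cn\sqrt{\Gamma_n}\quad\text{for }k\le n
\end{equation}
by the Cauchy--Schwarz inequality.

\underline{Step 2: $\Lambda_n$ is bounded above.} It suffices to consider the indices $n\ge2$ at which $\Lambda_n=\max_{k\le n}\Lambda_k$. For these, $\Gamma_n=1$. By \eqref{eq:diss}, there is $N\in[n/2,n)$ with $\bar V_N\le C/n^2$. Let $T_k=k(k+1)(k+2)$. Since $1-\gamma_k=T_k/T_{k+1}$, we have $\bar\mu^N=\sum_{k=1}^N\beta_k\mu^k$ with $\beta_k=(T_k-T_{k-1})/T_N\le C/n$. By the equality case of \eqref{eq:Z} and the convexity of entropy,
\[
\sum_{k=1}^N\beta_kZ_k\ge\KL{\bar\mu^N}{\mu^0}+\sum_{k=1}^N\beta_k\ip{w_k}{y(\mu^k)} .
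\]
The first term is at least $G(n^2)-n^2W(\bar\mu^N)\ge G(n^2)-C$. In the second, $\beta_ky(\mu^k)=(T_k\bar y_k-T_{k-1}\bar y_{k-1})/T_N$, so summation by parts turns it into
\[
\ip{w_N}{\bar y_N}-\frac1{T_N}\sum_{k=1}^{N-1}T_k\alpha_k\ip{g_k}{\bar y_k}.
\]
This is $O(1)$ by \eqref{eq:diss}, because $|\bar y_N|\le C/n$ and $|\ip{g_k}{\bar y_k}|\le Ce_k$. Likewise $\sum_k\beta_k\alpha_{k-1}^2\bar V_k=O(1)$. As $S_k$ is non-decreasing, $S_n\ge\sum_k\beta_kS_k\ge G(n^2)-C$. That is, $\Lambda_n\le C$.

\underline{Step 3: conclusion.} Let $n\ge1$ be arbitrary. Apply \eqref{eq:Z} with $k=n$ and $\nu=\nu^{n^2}$. Since $W(\nu^{n^2})\le C/n^2$, this gives $Z_n\le G(n^2)+C+C|w_n|/n$. Equivalently,
\begin{equation}\label{eq:last}
\alpha_{n-1}^2\bar V_n\le\Lambda_n+C+C|w_n|/n .
\end{equation}
The left-hand side is non-negative. So Step~2 and \eqref{eq:diss} give $\Gamma_n\le C+C|w_n|/n\le C+C\sqrt{\Gamma_n}$. Hence $\Gamma_n$ and $|w_n|/n$ are bounded, and \eqref{eq:last} yields $\bar V_n=O(1/n^2)$.
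\end{proof}

\begin{remark}\label{rk:acc}
Let $F$ be linear and satisfy (N). For either choice of $\gamma_k$, we have $\mu^k=\nu^{t_k}$ with $t_k=\sum_{s<k}1/\gamma_s\asymp k^2$, so $V(\mu^k)\asymp1/k^2$ by Proposition~\ref{prop:path}. If $\gamma_k=3/(k+3)$, then $\bar\mu^n$ averages the $\mu^k$ with weights proportional to $k(k+1)$, and $V(\bar\mu^n)\asymp1/n^2$. So the rate in Theorem~\ref{thm:acc} is attained. If $\gamma_k=2/(k+2)$, the weights are proportional to $k$, and $V(\bar\mu^n)\asymp(\log n)/n^2$.
\end{remark}

\section{Conclusion}\label{sec:ccl}

The logarithm in the convergence rate of entropic mirror descent over measures is necessary for $C^n$ data. For strongly convex $R$, it disappears when there are finitely many analytic features, and when the problem is non-degenerate. In both cases the leading constant is bounded in terms of the dimension and the step size alone. In the analytic case, the same method gives the rate $O(1/k)$ for EM.

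Unlike the bound of \cite{Wan26b}, our bounds are not explicit at finite $k$, since o-minimality does not say when the asymptotic regime begins. Three further questions are left open: degenerate problems with infinitely many analytic features, objectives for which $R$ is not strongly convex, and the existence of $\lim kV_k$ for EM when the minimizer is not unique.

\appendix
\section{Proof of Theorem~\ref{thm:log}}\label{sec:apx}

The cost will have a sequence of plateaus that accumulate at its minimum. Each plateau holds the mass for a long time, because the region below it is very small.

Identify $\Theta$ with $\RR/2\mathbb Z$, so that $|\theta|$ is uniform on $[0,1]$ under $\mu^0$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $r_0=1$, numbers $0<r_j\le r_{j-1}^2/16$, and a non-decreasing sequence of integers $n_j\ge1$. Set
\[
h_j=r_j^{n_j},\qquad c(\theta)=\sum_{j\ge1}h_j\,\chi(|\theta|/r_j),\qquad k_j=\Big\lfloor\frac{\log(1/r_j)}{4h_j}\Big\rfloor .
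\]
The $j$-th term of $c$ has $C^n$ norm $O(r_j^{n_j-n})$, so $c\in C^n$ as soon as $n_j>n$ for large $j$. We have $\min c=0$ and $\mu^k\propto e^{-kc}\mu^0$.

Since $\sum_{i>j}h_i\le h_j$, we have $c\le2h_j$ where $|\theta|\le r_{j-1}$. Hence
\[
\int_{2r_j\le|\theta|\le r_{j-1}}e^{-k_jc}\dd\mu^0\ \ge\ (r_{j-1}-2r_j)\sqrt{r_j}\ \ge\ 2r_j\ \ge\ \int_{|\theta|<2r_j}e^{-k_jc}\dd\mu^0 .
\]
So $\mu^{k_j}$ puts at least half of its mass on $\{|\theta|\ge2r_j\}$, where $c\ge h_j$. Thus $V_{k_j}\ge h_j/2$. As $\log k_j\le(n_j+1)\log(1/r_j)$, for large $j$ we obtain
\[
k_jV_{k_j}\ge\frac19\log\frac1{r_j}\ge\frac{\log k_j}{9(n_j+1)} .
\]
For the first claim, take $n_j=n+1$. For the second, take $n_j=j$, and choose each $r_j$ small enough that $\varepsilon_{k_j}\le1/(9(j+1))$. \qed

\end{document}
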